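\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cb}{\overline{B}}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}

\title{Class-Weighted Nearest Neighbors via a Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the accuracy bound of Khim, Xu, and Singh for the
class-weighted $k$-nearest neighbor classifier in a separable metric space.
The existing argument identifies the conditional law of the $k$ nearest
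neighbors given the next one, and applies a concentration inequality under
that law. We replace this by one elementary fact: if a nonnegative function
averages at most $\theta$ on every ball about a point, then its product over
the $k$ nearest neighbors of that point has mean at most $\theta^k$. The proof
loses nothing in the constants, quotes no concentration inequality, and covers
distance ties with no extra construction. We also give a short proof, with
smaller constants, of the same authors' confusion matrix bound.
\end{abstract}

\section{Introduction}

When some classes are rare or costly to miss, it is natural to let their
examples count for more in a nearest neighbor vote. \citet{kxs} analyze this
rule for any number of classes. Their main theorem, Theorem~1 of that paper,
says that the rule rarely disagrees with the weighted Bayes classifier outside
an \emph{effective boundary}: the set of points where the best class lacks a
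clear lead on some small ball. It assumes no smoothness, and their accuracy
rates under smoothness and margin conditions are derived from it.

The difficulty is that the lead holds only on average over balls. Given the
locations of the neighbors, the labels are independent, but their means may
favor the wrong class. The known remedy is to condition on the $(k+1)$st
neighbor, regenerate the sample in stages, and argue that the $k$ closer points
are independent draws from a random ball. If distances can tie, the space and
its balls must first be enlarged by a random coordinate.

This paper shows that the conditional law is not needed. An exponential moment
of the vote is the mean of a product over the neighbors, and that mean can be
bounded directly. Fix $k$ indices and hold the other sample points still. The
chosen points are the nearest ones exactly when each lies in a certain ball, so
the integral factors into $k$ integrals over balls. Those are the quantities
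the hypothesis controls. Summing over the choices of indices costs nothing,
because the corresponding events partition the sample space.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} states the
accuracy bound and compares the proofs. Section~\ref{sec:metrics} treats the
confusion matrix bound, the principal result of the second part of
\citet{kxs}. Section~\ref{sec:example} explains a normalization that the
printed accuracy bound requires, and Section~\ref{sec:discussion} concludes.
The two proofs are in the appendices and are independent of each other.

\subsection{Related Work}

The effective boundary and the binary, unweighted form of the accuracy bound
are due to \citet{cd}. Their argument is the simplest earlier one we know, and
\citet{kxs} adapt it to weights and many classes. The monograph of
\citet[Lemma~3.6.2 and the discussion of ties]{cs} uses the same staged
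sampling and random priorities. Conditional laws of nearest neighbors were
studied earlier by \citet{kr}. Recent work on rates under other margin
conditions \citep{ysl} and on regression in metric spaces \citep{gpww}
addresses different questions.

Several of our ingredients are old. We keep the outer frame of \citet{cd}:
bound the error probability at a fixed point, use a binomial tail to confine
the neighbors, and finish with Markov's inequality. The union bound over
competing classes is from \citet{kxs}. The exponential moment method is that of
\citet{chernoff}, and bounding an exponential by its chord is the first step of
\citet{hoeffding}. Splitting according to the indices of the nearest points is
a standard way to compute laws of order statistics; see \citet{gov} for a use
with nearest neighbors. Our contribution is to use that splitting to prove a
product inequality directly, and to observe that this inequality suffices.

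For confusion matrices we use bracketing, the classical device behind
Glivenko--Cantelli theorems \citep[Section~2.4]{vw}. In the binary case,
\citet{sk} obtain related bounds from Vapnik--Chervonenkis theory.

\section{Setup}\label{sec:setup}

Let $(\X,\rho)$ be a separable metric space and let $[C]=\{1,\dots,C\}$, with
$C\ge2$. The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with a
common Borel law $P$ on $\X\times[C]$, and $P_X$ is the law of $X$. Write
$\eta_c(x)=\prob(Y=c\mid X=x)$ and, if $P_X(A)>0$,
$\eta_c(A)=\prob(Y=c\mid X\in A)$.

A \emph{ball about $x$} is a set $\{u:\rho(x,u)<r\}$ or
$\cb(x,r)=\{u:\rho(x,u)\le r\}$, with $0\le r\le\infty$. The balls about $x$
are nested, so a finite intersection of them is again one.

\subsection{The Class-Weighted Nearest Neighbor Classifier}

Rank the sample points by distance from $x$, with the smaller index first in
case of a tie. For $1\le k\le n$, let $\nn(x)\subseteq[n]$ hold the indices of
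the first $k$ points, and put
$\hat\eta_c(x)=k^{-1}\sum_{i\in\nn(x)}\ind\{Y_i=c\}$. Given nonnegative weights
$q_1,\dots,q_C$ with maximum $q_{\max}>0$, the weighted nearest neighbor and
Bayes classifiers are any measurable choices
\[
f_{q,n,k}(x)\in\operatorname*{argmax}_{c}\,q_c\hat\eta_c(x),
\qquad
f_q^*(x)\in\operatorname*{argmax}_{c}\,q_c\eta_c(x).
\]

\subsection{The Effective Boundary}

For $p>0$ let $r_p(x)=\inf\{r\ge0:P_X(\cb(x,r))\ge p\}$, where
$\inf\emptyset=\infty$. A point $x$ with $f_q^*(x)=a$ belongs to the effective
boundary $\partial_{p,q,\Delta}$ if
\[
q_a\eta_a(\cb(x,r))<\max_{c\ne a}q_c\eta_c(\cb(x,r))+\Delta
\]
for some finite $r\le r_p(x)$ with $P_X(\cb(x,r))>0$. This is a Borel set,
since by right continuity only rational radii and $r_p(x)$ need to be tested.

\citet{kxs} assume that ties do not occur. Then spheres about almost every
point are null, so it is immaterial whether the balls in this definition are
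open or closed. We use closed balls, as \citet{cd} do, and allow ties.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $1\le k\le n$. Put
\[
\gamma=\sqrt{\frac4k\log\frac2\delta},\qquad
\tau=\sqrt{\frac2k\Big(\log C+2\log\frac2\delta\Big)},\qquad
p=\frac{k}{n(1-\gamma)},\qquad
\Delta=q_{\max}\min(1,\tau),
\]
reading $p=\infty$ if $\gamma\ge1$. With probability at least $1-\delta$ over
the sample,
\[
P_X\{x:f_{q,n,k}(x)\ne f_q^*(x)\}\le\delta+P_X(\partial_{p,q,\Delta}).
\]
\end{theorem}

\begin{remark}\label{rem:cap}
This is Theorem~1 of \citet{kxs}, with two conventions made explicit. First,
their formula for $p$ is meaningful only for $\gamma<1$. Second, they print the
margin as $\Delta_0=\min(1,q_{\max}\tau)$. If $q_{\max}\le1$, which can always
be arranged without changing either classifier, or if $q_{\max}\tau\le1$, then
$\Delta\le\Delta_0$. The boundary grows with the margin, so
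Theorem~\ref{thm:main} gives the printed bound. In the remaining case the
printed bound is false in general, as Section~\ref{sec:example} shows.
\end{remark}

The proof in Appendix~\ref{app:main} consists of the product inequality
(Lemma~\ref{lem:product}) and its application to one function. It dispenses
with the following parts of the earlier arguments.
\begin{itemize}
\item \emph{The $(k+1)$st neighbor and the staged sampling scheme.} Both
\citet{cd} and \citet{kxs} draw this neighbor first, then the inner points,
then the outer points, and then permute. That the scheme reproduces the law of
the sample is left to the reader. We only integrate independent variables in a
fixed order, and $k=n$ is no exception.
\item \emph{The construction for ties.} \citet{cd} pass to $\X\times[0,1]$,
define augmented balls, and show that averages over them are convex
combinations of averages over ordinary balls. For us a tie only decides whether
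a ball is open or closed.
\item \emph{The deviation from a random mean.} The earlier proofs compare the
vote with its mean on a random ball, using Hoeffding's inequality
conditionally, and a margin at its cap needs a separate argument. We bound the
probability of a lost vote directly, by a formula that vanishes at the cap.
\end{itemize}

\section{General Classification Metrics}\label{sec:metrics}

In this section all weights are strictly positive, and
$\hat\eta:\X\to\mathbb R^C$ may be any estimator computed from the sample. For a
weight vector $q$, a class $c$, and $g:\X\to\mathbb R^C$, let
\[
R(g)=\{x:q_cg_c(x)\ge q_jg_j(x)\text{ for all }j\ne c\}.
\]
The four population confusion matrix entries for class $c$ are
$P(R(\eta)\times J)$ and $P((\X\setminus R(\eta))\times J)$, where $J=\{c\}$
gives the true positives and false negatives, and $J=[C]\setminus\{c\}$ gives
the false positives and true negatives. The empirical entries replace $\eta$ by
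$\hat\eta$ and $P$ by the empirical law $\hat P$ of the same sample.

A pair $(q',q'')$ \emph{$c$-covers} $q$ if $q''_c\le q_c\le q'_c$ and
$q'_j\le q_j\le q''_j$ for $j\ne c$. For a weight vector $v$, put
$t(v,c,x)=\max_{j\ne c}v_j\eta_j(x)/v_c$ and $r(v,c)=1+v_{\max}/v_c$. Given
$\epsilon>0$, let
\[
e_J=\prob\big(Y\in J,\ \
t(q',c,X)-\epsilon r(q',c)\le\eta_c(X)\le t(q'',c,X)+\epsilon r(q'',c)\big).
\]

\begin{theorem}\label{thm:cm}
Let $\delta\in(0,1)$ and fix a set $Q_0$ of $N$ weight vectors. Suppose that
$\max_c\sup_x|\hat\eta_c(x)-\eta_c(x)|\le\epsilon$ with probability at least
$1-\delta/2$. Then, with probability at least $1-\delta$, for all $c$, all $q$,
and all $(q',q'')\in Q_0^2$ that $c$-cover $q$, each empirical entry with label
set $J$ differs from its population value by at most
\[
e_J+\sqrt{\frac{\log(16NC/\delta)}{2n}}.
\]
\end{theorem}

This implies Theorem~5 of \citet{kxs}, where the bound is
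$3e_J+3\sqrt{\log(24NC^2/\delta)/(2n)}$. That proof splits the error into four
terms, with a lemma for each. In Appendix~\ref{app:cm} we instead trap the
estimated and the true decision region between the same two nonrandom sets.

\section{An Example}\label{sec:example}

The following example shows that the cap on the margin must scale with the
weights. Let $X$ be uniform on $[0,1]$, let $C=2$, and for $L>1$ take
$q=(L,L)$ and $\eta_1\equiv\frac12+\frac1{2L}$. The weighted lead of class~1 is
exactly $1$ on every ball. Since $\Delta_0\le1$, the set
$\partial_{p,q,\Delta_0}$ is empty.

Take $\delta=1/5$, $k=11$, and $n=200$, so that $0<p<1$. The bound with margin
$\Delta_0$ would make the expected disagreement with $f_q^*$ at most
$2\delta=2/5$. But the labels are independent of the features, so the expected
disagreement is $\prob(\mathrm{Binomial}(11,\eta_1)\le5)$. This tends to $1/2$
as $L\to\infty$.

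\section{Discussion}\label{sec:discussion}

The accuracy bound uses the metric only to supply a nested family of sets about
each query point, and Lemma~\ref{lem:product} turns averages over that family
into a bound on the vote. We have not revisited the uniform error bound or the
lower bounds of \citet{kxs}, which are separate results. The term $\log C$
still enters through a union bound over classes. It would be interesting to
have an equally short argument that removes it with no loss in the other
constants.

\appendix

\section{Proofs for Accuracy}\label{app:main}

\subsection{A Product Inequality}

\begin{lemma}\label{lem:product}
Fix $x\in\X$ and $\theta\ge0$. Let $w:\X\times[C]\to[0,\infty)$ be measurable,
with $\E[w(X,Y)\ind_B(X)]\le\theta P_X(B)$ for every ball $B$ about $x$. Then
\[
\E\prod_{i\in\nn(x)}w(X_i,Y_i)\le\theta^k.
\]
\end{lemma}

\begin{proof}
Fix $S\subseteq[n]$ of size $k$. Hold the pairs outside $S$ fixed, and let
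$\E_S$ integrate over those in $S$. A point $i\in S$ ranks ahead of a point
$j\notin S$ exactly when $X_i$ lies in the ball about $x$ of radius
$\rho(x,X_j)$, closed if $i<j$ and open if $i>j$. Intersecting over $j\notin S$
gives a fixed ball $B_i$ (all of $\X$ if $k=n$), and $\nn(x)=S$ if and only if
$X_i\in B_i$ for every $i\in S$. By independence,
\[
\E_S\Big[\ind\{\nn(x)=S\}\prod_{i\in S}w(X_i,Y_i)\Big]
=\prod_{i\in S}\int_{B_i\times[C]}w\,dP
\le\theta^k\prod_{i\in S}P_X(B_i)
=\theta^k\,\E_S\ind\{\nn(x)=S\}.
\]
Integrate over the remaining pairs and sum over $S$, using
$\sum_S\ind\{\nn(x)=S\}=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Dividing $q$ and $\Delta$ by $q_{\max}$ changes neither the classifiers nor the
boundary, so assume $q_{\max}=1$. Fix $x\notin\partial_{p,q,\Delta}$. Let
$a=f_q^*(x)$, let $B^*=\cb(x,r_p(x))$, and let $M$ count the sample points in
$B^*$.

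\paragraph{Bounding the vote.}
For $c\ne a$, put $z(y)=q_a\ind\{y=a\}-q_c\ind\{y=c\}\in[-1,1]$. Since $x$ is
outside the boundary,
\begin{equation}\label{eq:margin}
\E[z(Y)\ind_{B\cap B^*}(X)]\ge\Delta\,P_X(B\cap B^*)
\end{equation}
for every closed ball $B$ about $x$ of finite radius. Taking increasing unions
extends this to every ball about $x$.

Let $t\ge1$ and $w(u,y)=t^{-z(y)}\ind_{B^*}(u)$. By convexity,
\[
t^{-s}\le\ell(s):=\frac{1-s}{2}\,t+\frac{1+s}{2}\,t^{-1}
\qquad(-1\le s\le1).
\]
On this interval $\ell$ is affine, nonincreasing, and positive, so
\eqref{eq:margin} gives
\[
\E[w(X,Y)\ind_B(X)]\le\ell(\Delta)P_X(B\cap B^*)\le\ell(\Delta)P_X(B).
\]
If $M\ge k$ and $f_{q,n,k}(x)=c$, then all $k$ neighbors lie in $B^*$ and
$\sum_{i\in\nn(x)}z(Y_i)\le0$, so $\prod_{i\in\nn(x)}w(X_i,Y_i)\ge1$. By
Lemma~\ref{lem:product}, this event has probability at most $\ell(\Delta)^k$.
Taking $t^2=(1+\Delta)/(1-\Delta)$, or $t\to\infty$ if $\Delta=1$, yields
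\begin{equation}\label{eq:vote}
\prob\big(M\ge k,\ f_{q,n,k}(x)=c\big)\le(1-\Delta^2)^{k/2}.
\end{equation}

\paragraph{Bounding the count.}
If $r_p(x)=\infty$, then $M=n\ge k$. Otherwise $\gamma<1$, and
$P_X(B^*)\ge p$ by right continuity. Hence
$\E(1-\gamma)^M\le(1-\gamma p)^n\le e^{-k\gamma/(1-\gamma)}$, and Markov's
inequality gives
\begin{equation}\label{eq:count}
\prob(M<k)\le(1-\gamma)^{-k}e^{-k\gamma/(1-\gamma)}
\le e^{-k\gamma^2/2}=\frac{\delta^2}{4}.
\end{equation}
Here we used
$\frac{\gamma}{1-\gamma}+\log(1-\gamma)=\sum_{j\ge2}(1-\frac1j)\gamma^j
\ge\frac{\gamma^2}{2}$.

\paragraph{Averaging over the query.}
Either $\Delta=1$ and the right side of \eqref{eq:vote} is zero, or
$\Delta=\tau$ and it is at most $e^{-k\tau^2/2}=\delta^2/(4C)$. Summing over
$c\ne a$ and adding \eqref{eq:count} gives
$\prob(f_{q,n,k}(x)\ne f_q^*(x))\le\delta^2/2$ for every
$x\notin\partial_{p,q,\Delta}$. By Fubini's theorem, the random variable
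\[
P_X\{x\notin\partial_{p,q,\Delta}:f_{q,n,k}(x)\ne f_q^*(x)\}
\]
has mean at most $\delta^2/2$. By Markov's inequality it exceeds $\delta$ with
probability at most $\delta/2$. Adding $P_X(\partial_{p,q,\Delta})$ proves the
theorem. \qed

\begin{remark}
The sum over $c$ has $C-1$ terms, so $\log C$ may be replaced by $\log(C-1)$ in
$\tau$. With $C=2$ and $q=(1,1)$, this recovers the binary bound of \citet{cd}
with their constants; their margin parameter is half of ours.
\end{remark}

\section{Proofs for Confusion Matrix Quantities}\label{app:cm}

We use the inequality of \citet{hoeffding} in the following form: for a fixed
measurable $F\subseteq\X\times[C]$ and $s>0$, each of the events
$\hat P(F)>P(F)+s$ and $\hat P(F)<P(F)-s$ has probability at most $e^{-2ns^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:cm}]
For $v\in Q_0$ define the nonrandom sets
$A_\pm(v,c)=\{x:\eta_c(x)\ge t(v,c,x)\pm\epsilon r(v,c)\}$. Suppose that
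$(q',q'')$ $c$-covers $q$, so that $q'_j/q'_c\le q_j/q_c\le q''_j/q''_c$ for
$j\ne c$. If every coordinate of $g$ is uniformly within $\epsilon$ of that of
$\eta$, then at each point and for each $j\ne c$,
\[
\eta_c-\epsilon\ge\frac{q''_j}{q''_c}(\eta_j+\epsilon)
\quad\Longrightarrow\quad
g_c\ge\frac{q_j}{q_c}\,g_j
\quad\Longrightarrow\quad
\eta_c+\epsilon\ge\frac{q'_j}{q'_c}(\eta_j-\epsilon).
\]
(The last inequality is automatic when $\eta_j\le\epsilon$.) Since
$1+v_j/v_c\le r(v,c)$, it follows that
\begin{equation}\label{eq:bracket}
A_+(q'',c)\subseteq R(g)\subseteq A_-(q',c).
\end{equation}

Call the sets $A_+(v,c)\times J$ and $(\X\setminus A_-(v,c))\times J$
\emph{inner}, and the sets $A_-(v,c)\times J$ and
$(\X\setminus A_+(v,c))\times J$ \emph{outer}. There are at most $4NC$ of each
kind. Put $s=\sqrt{\log(16NC/\delta)/(2n)}$. By a union bound, with probability
at least $1-\delta$ the estimator $\hat\eta$ is uniformly within $\epsilon$ of
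$\eta$, every inner set $I$ has $\hat P(I)\ge P(I)-s$, and every outer set $O$
has $\hat P(O)\le P(O)+s$.

On this event, apply \eqref{eq:bracket} with $g=\eta$ and with $g=\hat\eta$.
The sets defining a population entry and its empirical version both lie between
one inner set $I$ and one outer set $O$, with
$O\setminus I=(A_-(q',c)\setminus A_+(q'',c))\times J$. The population entry is
therefore in $[P(I),P(O)]$, and the empirical entry is in $[P(I)-s,P(O)+s]$.
They differ by at most $P(O\setminus I)+s\le e_J+s$.
\end{proof}

\end{document}
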